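\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\p}{\mathrm{Pr}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ran}{ran}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Randomness Cost of Two Confidential Messages on Gaussian and Semi-Deterministic Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much randomness an encoder needs in order to send two messages, each kept secret from the receiver of the other. We determine the exact trade-off between the two message rates and the randomness rate, under strong secrecy, for two-receiver Gaussian MIMO broadcast channels and for finite semi-deterministic ones. The Gaussian trade-off runs from zero-forcing to secret dirty-paper coding. For an arbitrary finite channel we prove an inner bound and determine the region at randomness rate zero. The proofs combine a subsampled Marton code with an entropic Brascamp--Lieb inequality.
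\end{abstract}

\section{Introduction}

The secrecy codes of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK} hide a message by randomizing the transmitted word. Liu et al.\ \cite{LMSY} combined this idea with Marton coding \cite{Marton} to send two messages, each confidential from the other receiver. The secrecy capacity region of their model was found for semi-deterministic channels \cite{XCC,GKP} and for Gaussian MIMO channels \cite{LLPS}. In the latter case the region under a covariance constraint is a rectangle, so the second message costs the first no rate. Bjelakovic, Mohammadi and Sta\'nczak \cite{BMS} studied strong secrecy and stealth for this model, following Hou and Kramer \cite{HK}. Belzig et al.\ \cite{BGSS} recently proved the inner bound of \cite{LMSY} with strong secrecy for quantum outputs.

None of these works limits the randomness of the encoder. For a \emph{single} confidential message on a finite channel, the effect of such a limit was determined by Watanabe and Oohama \cite{WO}, and for a less capable eavesdropper also by Bloch and Kliewer \cite{BK}. The code in \cite{BMS} suggests a simple answer for two messages. It has one random index per message, and it makes every other choice, including Marton's choice of a jointly typical pair, by a deterministic rule. Is it enough to pay for each message separately, and if not, what is the cost?

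We show that it is not enough, and we compute the cost for both classes of channels named above. Theorem~\ref{th:inner} is an inner bound for finite channels. Our main result, Theorem~\ref{th:gauss}, gives the whole region of message and randomness rates of the two-receiver Gaussian MIMO channel. At randomness rate zero it is the zero-forcing region. Under a positive definite covariance constraint and a nondegeneracy condition on the channel, sending both messages at their secrecy capacities costs the sum of the two single-message costs plus exactly Marton's term $I(V_1;V_2)$ (Corollary~\ref{cor:corner}). Theorem~\ref{th:semi} gives the region of finite semi-deterministic channels, and Theorem~\ref{th:zero} gives the region of every finite channel at randomness rate zero. To our knowledge these regions are new. They also show that the deterministic selection in \cite{BMS} cannot attain all the rates stated there, although those rates are achievable (Remark~\ref{rem:blackwell}). We do not determine a single-letter region for general finite channels at positive randomness rate.

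\subsection{Notation}
Random variables (RVs) are capital letters, and $\xx$ stands for $x^n$. For $t\in\{1,2\}$ we put $\bar t=3-t$. Logarithms are natural, $[a]^+=\max\{a,0\}$, $h$ is differential entropy, $h_2$ is binary entropy, $\D$ is Kullback--Leibler divergence, and $\|\cdot\|$ is the $L^1$ norm. The identity matrix is $\id$, the range of a matrix is $\ran$, and $\preceq$ is the semidefinite order. A sequence is \emph{exponentially small} if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Standard facts such as Fano's inequality and the support lemma can be found in \cite{EGK}.

\section{System Model}

A sender is connected to two receivers by a memoryless channel $P(y_1,y_2|x)$. The channel is either \emph{finite}, meaning that all alphabets are finite, or \emph{Gaussian}:
\begin{align*}
Y_t=H_tX+Z_t,\qquad X\in\mathbb{R}^d,\quad Z_t\sim\mathcal{N}(0,\id),\quad t\in\{1,2\},
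\end{align*}
with arbitrary real matrices $H_1,H_2$ having $d$ columns. In the Gaussian case every transmitted word must satisfy $\frac1n\sum_i x_ix_i^\tp\in\cK$. Here $\cK$ is a compact convex set of positive semidefinite matrices that contains a positive definite matrix, and $0\preceq K'\preceq K\in\cK$ implies $K'\in\cK$. Total power, per-antenna power and covariance constraints with positive budgets have this form.

A code consists of deterministic maps
\begin{align*}
f:\{1,\dots,M_1\}\times\{1,\dots,M_2\}\times\{1,\dots,J\}\to\mathcal{X}^n,\qquad
g_t:\mathcal{Y}_t^n\to\{1,\dots,M_t\}.
\end{align*}
The input is $X^n=f(W_1,W_2,S)$, where the messages $W_1,W_2$ and the sender's private randomness $S$ are independent and uniform. The code is known to everyone.

\begin{definition}\label{def:ach}
A nonnegative triple $(R_0,R_1,R_2)$ is achievable if there is a sequence of codes such that, for $t\in\{1,2\}$,
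\begin{gather*}
\limsup_{n}\tfrac1n\log J\le R_0,\qquad \liminf_n\tfrac1n\log M_t\ge R_t,\\
\p\big(g_t(Y_t^n)\ne W_t\big)\to0,\qquad I(W_t;Y_{\bar t}^n|W_{\bar t})\to0 .
\end{gather*}
The set of achievable triples is denoted by $\cC$. It is closed, by a diagonal argument.
\end{definition}

\begin{remark}
The last condition is strong secrecy. Our converses use only $I(W_t;Y^n_{\bar t}|W_{\bar t})=o(n)$ and the entropy of $S$. They therefore also cover weak secrecy and nonuniform randomness.
\end{remark}

\section{Strong Secrecy with Limited Randomness}\label{sec:inner}

We begin with an achievable region.

\begin{theorem}\label{th:inner}
Let the channel be finite, let $U,V_1,V_2$ be finite RVs with $(U,V_1,V_2)-X-(Y_1,Y_2)$, and put $a_t=I(V_t;V_{\bar t},Y_{\bar t}|U)$. A nonnegative triple is achievable if, for both $t\in\{1,2\}$,
\begin{align}\label{eq:inner}
R_t\le[I(V_t;Y_t|U)-a_t]^+,\qquad R_0\ge a_t+I(X;Y_t|V_t,U).
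\end{align}
\end{theorem}

The message rates are those of \cite{LMSY}. By the chain rule, the two bounds on $R_0$ amount to
\begin{align}\label{eq:split}
R_0\ge I(V_1;Y_2|V_2,U)+I(V_2;Y_1|V_1,U)+I(V_1;V_2|U)+\max_t I(X;Y_t|V_1,V_2,U).
\end{align}
The first two terms are the rates of the random indices in \cite{BMS}.

\begin{IEEEproof}
We weight pairs of codewords by their likelihood ratio, as in \cite{YAG,GKP,BGSS}. We then replace this stochastic encoder by one short list of samples that serves both receivers. For a single message, a prefix channel was replaced by a list in \cite{CEG,WO}.

\subsection{Coding Scheme}
Fix $\delta>0$ and set
\begin{align*}
M_t=\lceil e^{n(R_t-2\delta)}\rceil,\qquad L_t=\lceil e^{n(a_t+\delta)}\rceil,\qquad J=\lceil e^{n(R_0+3\delta)}\rceil .
\end{align*}
Let $P^n$ be the $n$-fold product of the given joint law. Draw $\mathbf{u}\sim P_U^n$ as part of the code. We write $p$ for densities under $P^n$ conditional on $\mathbf{u}$, and suppress $\mathbf{u}$ from now on. For $m_t\le M_t$ and $k_t\le L_t$ draw independent words $\vv_t(m_t,k_t)\sim p(\vv_t)$.

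For each $m=(m_1,m_2)$ define a measure on triples $(k_1,k_2,\xx)$ by
\begin{align*}
\nu_m(k_1,k_2,d\xx)=\frac1{L_1L_2}\,\frac{p(\vv_1,\vv_2)}{p(\vv_1)p(\vv_2)}\,P^n(d\xx|\vv_1,\vv_2),
\qquad \vv_t=\vv_t(m_t,k_t).
\end{align*}
Averaging over the codebook cancels the denominator. Thus, for every function $F\ge0$,
\begin{align}\label{eq:plant}
\e\int F(\vv_1,\vv_2,\xx)\,d\nu_m=\e_{P^n}F(V_1^n,V_2^n,X^n).
\end{align}
Let $\mu_m=\nu_m/\|\nu_m\|$, or any probability measure if $\nu_m=0$. In both cases
\begin{align}\label{eq:norm}
\|\mu_m-\nu_m\|=\big|\,\|\nu_m\|-1\big| .
\end{align}
For each $m$, draw $J$ independent triples from $\mu_m$ and store this list as part of the code.

\subsubsection*{Encoding} $f(m_1,m_2,s)$ is the word $\xx$ in the $s$th triple of the list for $m$.

\subsubsection*{Decoding} Receiver $t$ finds a pair $(m_t,k_t)$ maximizing $p(\yy_t|\vv_t(m_t,k_t))$ and outputs $m_t$.

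Let $\kappa_t$ be the kernel that takes $(k_1,k_2,\xx)$ to $(k_t,\yy_t)$, where $\yy_t$ is the channel output for $\xx$. Let $\hat q_{t,m}$ be the law of $(k_t,\yy_t)$ when $m$ is sent, that is, the average of $\kappa_t$ over the list. We compare it with
\begin{align*}
q_{t,m_t}(k_t,\yy_t)=\frac1{L_t}\,p\big(\yy_t|\vv_t(m_t,k_t)\big),
\qquad\text{and put}\qquad
\Delta_t=\frac1{M_1M_2}\sum_m\|\hat q_{t,m}-q_{t,m_t}\| .
\end{align*}

\subsection{Error Analysis}
If $R_t\le2\delta$, then $M_t=1$ and no error occurs. Otherwise $\frac1n\log(M_tL_t)$ tends to a limit of at most $I(V_t;Y_t|U)-\delta$. Under the laws $q_{t,m_t}$, receiver $t$ then decodes an ordinary random point-to-point code below the mutual information, so its expected error probability tends to zero. Under the true laws the error probability is larger by at most $\Delta_t$.

\subsection{Strong Secrecy Criterion}
The law $q_{2,m_2}$ does not depend on $m_1$. Hence the law of $(W_1,W_2,Y_2^n)$ is within $\Delta_2$ of one in which $W_1$ is uniform and independent of $(W_2,Y_2^n)$. Let $\theta$ be half the $L^1$ distance between $P_{W_1|W_2,Y_2^n}$ and the uniform law. By the triangle inequality its mean is at most $\Delta_2$. Two laws on $M_1$ points at $L^1$ distance $2\theta$ have entropies differing by at most $\theta\log M_1+h_2(\theta)$. By concavity, and by symmetry between the receivers,
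\begin{align}\label{eq:leak}
I(W_{\bar t};Y_t^n|W_t)\le\Delta_t\log M_{\bar t}+h_2(\Delta_t)\qquad\text{if }\Delta_t\le\tfrac12 .
\end{align}
It remains to show that $\e\Delta_t$ is exponentially small. We use a standard soft-covering estimate (cf.\ \cite{HV,Cuff}).

\begin{lemma}\label{lem:cover}
Let $A,A_1,\dots,A_N$ be i.i.d.\ with law $\mu$, and let $Z$ be the output for $A$ of a transition density $\kappa$. For every probability density $q$ and every $\tau>0$,
\begin{align*}
\e\Big\|\frac1N\sum_{s=1}^N\kappa(\cdot|A_s)-\mu\kappa\Big\|\le2\,\p\big(\kappa(Z|A)>\tau q(Z)\big)+\sqrt{\tau/N}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The part of $\kappa$ on which $\kappa>\tau q$ contributes at most twice its mean mass. The sample mean of the remaining part has variance at most $\tau q(z)\,\mu\kappa(z)/N$ at the point $z$. Integrate the square root and use $\int\sqrt{q\cdot\mu\kappa}\le1$.
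\end{IEEEproof}

We treat $t=2$, the other case being symmetric. With $\vv_2=\vv_2(m_2,k_2)$,
\begin{align*}
\nu_m\kappa_2(k_2,\yy_2)=\frac1{L_2\,p(\vv_2)}\cdot\frac1{L_1}\sum_{k_1}p\big(\vv_2,\yy_2|\vv_1(m_1,k_1)\big).
\end{align*}
Averaging over $\vv_2$ gives
\begin{align}\label{eq:first}
\e\|\nu_m\kappa_2-q_{2,m_2}\|=\e\Big\|\frac1{L_1}\sum_{k_1}p\big(\vv_2,\yy_2|\vv_1(m_1,k_1)\big)-p(\vv_2,\yy_2)\Big\|,
\end{align}
where the norm on the right is over $(\vv_2,\yy_2)$. Apply Lemma~\ref{lem:cover} with $q=p(\vv_2,\yy_2)$ and $\tau=e^{n(a_1+\delta/2)}$. After averaging over $\mathbf{u}$, the log-likelihood ratio is a sum of $n$ i.i.d.\ terms of mean $a_1$. By Chernoff's bound, (\ref{eq:first}) is exponentially small. Since $q_{2,m_2}$ has mass one, so is the mean of (\ref{eq:norm}), and hence so is $\e\|\mu_m\kappa_2-q_{2,m_2}\|$.

Next fix the words $\vv_t(m_t,k_t)$. Apply Lemma~\ref{lem:cover} to the list, with $\mu_m$, $\kappa_2$, $q=q_{2,m_2}$ and $\tau=L_2e^{n(I(X;Y_2|V_2,U)+\delta)}$. By (\ref{eq:inner}), $\tau/J\le2e^{-n\delta}$. The event in the lemma is
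\begin{align*}
p(\yy_2|\xx)>e^{n(I(X;Y_2|V_2,U)+\delta)}\,p(\yy_2|\vv_2).
\end{align*}
By (\ref{eq:plant}), its expected probability is at most its probability under $P^n$ plus the mean of (\ref{eq:norm}). Both terms are exponentially small. Thus $\e\|\hat q_{2,m}-\mu_m\kappa_2\|$ is exponentially small, and so is $\e\Delta_2$.

By Markov's inequality there are codes with vanishing errors and exponentially small $\Delta_1,\Delta_2$. They are strongly secret by (\ref{eq:leak}). Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
Small $\Delta_t$ is also a stealth property in variational distance. Given its own codeword, receiver $t$ sees almost the memoryless channel $P_{Y_t|V_t,U}$, a law that does not involve the other user's codebook. For constant $U$ and independent $V_1,V_2$ this is the reference law of \cite{BMS}.
\end{remark}

\subsection{Bounds Valid for Every Code}
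All our converses start from the following lemma.

\begin{lemma}\label{lem:basic}
On a finite or Gaussian channel, the codes of Definition~\ref{def:ach} satisfy
\begin{align}
\log M_t&\le I(W_t;Y_t^n)-I(W_t;Y_{\bar t}^n)+o(n),\label{eq:fano}\\
\log J+o(n)&\ge I(X^n;Y_t^n|W_t)\ge I(X^n;Y_t^n)-\log M_t .\label{eq:rand}
\end{align}
Inequality (\ref{eq:fano}) also holds with both terms conditioned on $W_{\bar t}$.
\end{lemma}
\begin{IEEEproof}
Fano's inequality gives $H(W_t|Y_t^n)=o(n)$. Since the messages are independent, $I(W_t;Y^n_{\bar t})\le I(W_t;Y_{\bar t}^n|W_{\bar t})=o(n)$. This proves both forms of (\ref{eq:fano}). Further,
\begin{align*}
I(X^n;Y_t^n|W_t)=I(W_{\bar t},S;Y_t^n|W_t)\le I(W_{\bar t};Y_t^n|W_t)+H(S),
\end{align*}
and $I(X^n;Y_t^n)=I(W_t;Y_t^n)+I(X^n;Y_t^n|W_t)$.
\end{IEEEproof}

\section{Gaussian MIMO Broadcast Channels}

Put $G_t=H_t^\tp H_t$. For $G,K\succeq0$ let
\begin{align*}
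\phi(G,K)=\tfrac12\log\det(\id+KG),\qquad \phi_t(K)=\phi(G_t,K).
\end{align*}
Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $A_2^{-1}A_1$, where $A_t=\id+K^{1/2}G_tK^{1/2}$. Define
\begin{gather*}
r_1(K)=\tfrac12\sum_i[\log\lambda_i]^+,\qquad r_2(K)=\tfrac12\sum_i[-\log\lambda_i]^+,\\
r_0(K)=\phi_1(K)-r_1(K)=\phi_2(K)-r_2(K).
\end{gather*}
The last equality holds because $r_1-r_2=\phi_1-\phi_2$. All three functions are continuous in $K$.

\begin{theorem}\label{th:gauss}
For the Gaussian channel, $\cC$ is the set of nonnegative triples such that, for some $K\in\cK$,
\begin{align*}
R_0\ge r_0(K),\qquad R_1\le r_1(K),\qquad R_2\le r_2(K).
\end{align*}
\end{theorem}

No time sharing is needed. Dropping the first inequality gives the region of \cite{LLPS}. There one may always enlarge $K$, and the converse bounds the two rates separately. Here a larger $K$ may cost more randomness, and the converse must find one $K$ that satisfies all three inequalities.

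\begin{IEEEproof}
The proof occupies the next four subsections.

\subsection{Achievability}\label{sec:gach}
Let $K\succ0$ and $X\sim\mathcal{N}(0,K)$. Then $\cov(X|Y_t)$ is
\begin{align*}
E_t=(K^{-1}+G_t)^{-1}=K^{1/2}A_t^{-1}K^{1/2}.
\end{align*}
Choose an invertible $T$ with
\begin{align}\label{eq:T}
TE_2T^\tp=\id,\qquad TE_1T^\tp=\diag(1/\lambda_i).
\end{align}
Let $T_1=T_1(K)$ consist of the rows with $\lambda_i>1$, and $T_2$ of the other rows. Put $V_t=T_tX$, an empty vector being a constant. By (\ref{eq:T}), $V_1$ and $V_2$ are independent given $Y_1$, and also given $Y_2$. With $U$ constant we obtain
\begin{align}
I(V_t;Y_t)-a_t&=h(V_t|Y_{\bar t})-h(V_t|Y_t)=r_t(K),\label{eq:rt}\\
a_t+I(X;Y_t|V_t)&=I(X;Y_t)-r_t(K)=r_0(K).\label{eq:r0}
\end{align}
The proof of Theorem~\ref{th:inner} applies to these RVs. Indeed, $(V_1,V_2)$ is nondegenerate, so all densities used there exist. The log-likelihood ratios are quadratic in Gaussian vectors, so Chernoff's bound holds.

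To meet the input constraint, let $K=(1-\eta)K'$ with $0\prec K'\in\cK$ and $0<\eta<1$. By (\ref{eq:plant}) and (\ref{eq:norm}), the expected fraction of list entries that violate $\frac1n\sum_i x_ix_i^\tp\preceq K'$ is exponentially small. Replace these words by zero. This changes $\Delta_t$ by at most twice that fraction. Such matrices $K$ are dense in $\cK$, and $\cC$ is closed, so achievability follows.

\subsection{A Virtual Receiver}
We use a receiver that is stronger than both real ones, in the spirit of Sato's bound \cite{Sato} and of channel enhancement \cite{WSS}. Call $G$ \emph{admissible} if $G\succeq G_1$ and $G\succeq G_2$. Write $G=H^\tp H$ with $H$ of full row rank, and let $Y=HX+Z$ with $Z\sim\mathcal{N}(0,\id)$. Then $H_t=B_tH$ for a contraction $B_t$. Only the marginal channels matter, so we may take
\begin{align}\label{eq:degrade}
Y_t=B_tY+(\id-B_tB_t^\tp)^{1/2}Z_t'
\end{align}
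with independent standard Gaussian $Z_t'$. For any $V-X^n-Y^n$, data processing gives
\begin{align}\label{eq:sato}
I(V;Y_t^n)-I(V;Y_{\bar t}^n)\le I(V;Y^n|Y_{\bar t}^n)\le I(X^n;Y^n)-I(X^n;Y_{\bar t}^n).
\end{align}

Put $\psi=\phi_2+r_1=\phi_1+r_2$, so that
\begin{align}\label{eq:psi}
r_t=\psi-\phi_{\bar t},\qquad r_0=\phi_1+\phi_2-\psi .
\end{align}
For $K\succ0$ define $E$ and $G(K)$ by
\begin{align*}
TET^\tp=\diag\big(\min\{1,1/\lambda_i\}\big),\qquad G(K)=E^{-1}-K^{-1}.
\end{align*}
Since $E\preceq E_1$ and $E\preceq E_2$, the matrix $G(K)$ is admissible. Taking determinants gives
\begin{align}\label{eq:touch}
\phi(G(K),K)=\tfrac12\log\frac{\det K}{\det E}=\psi(K).
\end{align}
Finally, the gradient of $\phi(G,\cdot)$ at $K\succ0$ is $\frac12\Pi(G,K)$, where
\begin{align}\label{eq:Pi}
\Pi(G,K)=H^\tp(\id+HKH^\tp)^{-1}H=K^{-1}-K^{-1}(K^{-1}+G)^{-1}K^{-1}.
\end{align}
This formula holds for every $G\succeq0$ and every $H$ with $H^\tp H=G$.

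\begin{lemma}\label{lem:psi}
For admissible $G$ and $K\succeq0$ we have $\psi(K)\le\phi(G,K)$. At every $K\succ0$ the function $\psi$ is differentiable, with gradient $\frac12\Pi(G(K),K)$.
\end{lemma}
\begin{IEEEproof}
For a matrix $B$ of full row rank and $X\sim\mathcal{N}(0,K')$ with $K'\succ0$, put $\ell_B(K')=I(BX;Y_1)-I(BX;Y_2)$. This is a smooth function of $K'$. By (\ref{eq:sato}),
\begin{align*}
\phi_2(K')+\ell_B(K')\le\phi(G,K')\qquad\text{for every admissible }G .
\end{align*}
By (\ref{eq:rt}), the left side equals $\psi(K')$ for $B=T_1(K')$. This gives the first claim, which extends to singular matrices by continuity. By (\ref{eq:touch}), the right side equals $\psi(K')$ for $G=G(K')$. Therefore
\begin{align*}
\phi_2(K')+\ell_{T_1(K)}(K')\le\psi(K')\le\phi(G(K),K')\qquad\text{for all }K'\succ0 .
\end{align*}
The two outer functions are smooth and agree at $K'=K$. They thus have the same gradient there, and it is the gradient of $\psi$.
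\end{IEEEproof}

\subsection{An Extremal Inequality}
The next lemma turns a first-order condition at one Gaussian input into a bound for every code. It is an extremal inequality of the kind studied in \cite{LV}. Its core, inequality (\ref{eq:BL}), is a known entropic Brascamp--Lieb inequality for Gaussian measure \cite{CCE,CDP}. We include the usual semigroup proof.

\begin{lemma}\label{lem:ext}
Let $K\succ0$, let $G$ be admissible, and let $c_1,c_2\ge0$ satisfy
\begin{align*}
\Lambda:=\Pi(G,K)-c_1\Pi(G_1,K)-c_2\Pi(G_2,K)\succeq0 .
\end{align*}
Let $X^n$ be Gaussian or take finitely many values, and put $\Sigma=\frac1n\sum_i\e X_iX_i^\tp$. Then
\begin{align*}
\frac1n\Big[I(X^n;Y^n)-\sum_tc_tI(X^n;Y_t^n)\Big]\le\phi(G,K)-\sum_tc_t\phi_t(K)+\tfrac12\tr\Lambda(\Sigma-K).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Put $N=\id+HKH^\tp$ and $N_t=\id+H_tKH_t^\tp$. Let matrices act letter by letter on sequences, and set $\xi=N^{-1/2}Y^n$ and $\xi_t=N_t^{-1/2}Y_t^n$. Write $\D(\xi)$ for the divergence of the law of $\xi$ from the standard Gaussian law. Then
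\begin{align*}
I(X^n;Y^n)+\D(\xi)=\sum_i\e\,\D\big(\mathcal{N}(HX_i,\id)\,\|\,\mathcal{N}(0,N)\big)
=n\phi(G,K)+\tfrac n2\tr\Pi(G,K)(\Sigma-K).
\end{align*}
The same identity holds for $Y_t^n$, $\xi_t$ and $G_t$. The claim is therefore equivalent to
\begin{align}\label{eq:BL}
c_1\D(\xi_1)+c_2\D(\xi_2)\le\D(\xi).
\end{align}
Let $\Omega_t=N_t^{-1/2}B_tN^{1/2}$. From (\ref{eq:degrade}) and $N_t=B_tNB_t^\tp+\id-B_tB_t^\tp$ we get, in law,
\begin{align}\label{eq:omega}
\xi_t=\Omega_t\xi+(\id-\Omega_t\Omega_t^\tp)^{1/2}\zeta_t ,
\end{align}
where $\zeta_t$ is standard Gaussian and independent of $\xi$. Moreover,
\begin{align*}
\Lambda=H^\tp N^{-1/2}\Big(\id-\sum_tc_t\Omega_t^\tp\Omega_t\Big)N^{-1/2}H .
\end{align*}
Since $H$ is surjective, $\sum_tc_t\Omega_t^\tp\Omega_t\preceq\id$.

Let $\sigma$ be the gradient of the log-density of $\xi$ relative to the standard Gaussian law, and define $\sigma_t$ likewise for $\xi_t$. All these laws are finite mixtures of nondegenerate Gaussians, so we may integrate by parts. The field $\sigma$ is characterized by
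\begin{align*}
\e\langle\sigma(\xi),\chi(\xi)\rangle=\e[\langle\xi,\chi(\xi)\rangle-\tr\nabla\chi(\xi)]
\end{align*}
for all smooth bounded fields $\chi$ with bounded derivatives. Use this identity in $\xi$, and Gaussian integration by parts in $\zeta_t$, to obtain
\begin{align*}
\e\langle\Omega_t\sigma(\xi),\chi(\xi_t)\rangle&=\e\big[\langle\Omega_t\xi,\chi(\xi_t)\rangle-\tr\big(\Omega_t\Omega_t^\tp\nabla\chi(\xi_t)\big)\big],\\
0&=\e\big[\langle\xi_t-\Omega_t\xi,\chi(\xi_t)\rangle-\tr\big((\id-\Omega_t\Omega_t^\tp)\nabla\chi(\xi_t)\big)\big].
\end{align*}
Adding the two lines shows that $\sigma_t(\xi_t)=\e[\Omega_t\sigma(\xi)|\xi_t]$. By Jensen's inequality, the relative Fisher information $\mathcal{J}(\xi)=\e|\sigma(\xi)|^2$ satisfies
\begin{align}\label{eq:fisher}
\sum_tc_t\mathcal{J}(\xi_t)\le\sum_tc_t\,\e|\Omega_t\sigma(\xi)|^2\le\mathcal{J}(\xi).
\end{align}
For $s\ge0$ let $\xi(s)=e^{-s}\xi+\sqrt{1-e^{-2s}}\,\zeta$ with independent standard Gaussian $\zeta$, and define $\xi_t(s)$ likewise. Relation (\ref{eq:omega}) also holds in law between $\xi_t(s)$ and $\xi(s)$, since both sides equal $e^{-s}\Omega_t\xi$ plus independent Gaussian noise of covariance $\id-e^{-2s}\Omega_t\Omega_t^\tp$. Thus (\ref{eq:fisher}) holds for every $s$. De Bruijn's identity $\D(\xi)=\int_0^\infty\mathcal{J}(\xi(s))\,ds$ now gives (\ref{eq:BL}).
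\end{IEEEproof}

\subsection{Converse}
Let $(R_0,R_1,R_2)$ be achievable, and let $G$ be admissible. By (\ref{eq:fano}) and (\ref{eq:sato}), and then by (\ref{eq:rand}),
\begin{align*}
\log M_t&\le I(X^n;Y^n)-I(X^n;Y_{\bar t}^n)+o(n),\\
\log J&\ge I(X^n;Y_1^n)+I(X^n;Y_2^n)-I(X^n;Y^n)-o(n).
\end{align*}
For every probability vector $(w_0,w_1,w_2)$, with $c_t=1-w_t$, it follows that
\begin{align}\label{eq:weighted}
w_1R_1+w_2R_2-w_0R_0\le\frac1n\Big[I(X^n;Y^n)-\sum_tc_tI(X^n;Y_t^n)\Big]+o(1).
\end{align}
We now choose the weights and the virtual receiver. Put $F_0=R_0-r_0$ and $F_t=r_t-R_t$. We must find $K\in\cK$ with $\min_jF_j(K)\ge0$.

Let $b=\min_{\cK}e^{-2\psi}>0$ and $0<\epsilon<b$. Let $K$ maximize
\begin{align*}
\min_{j\in\{0,1,2\}}F_j(K)+\tfrac\epsilon2\log\det K
\end{align*}
over $\cK$. Then $K\succ0$, so each $F_j$ is differentiable at $K$ by Lemma~\ref{lem:psi}. Call $j$ active if it attains the minimum. For every $K'\in\cK$, maximality gives
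\begin{align*}
\min_{j\text{ active}}\tr\big[(\nabla F_j(K)+\tfrac\epsilon2K^{-1})(K'-K)\big]\le0 .
\end{align*}
By the minimax theorem, there is one probability vector $w$ on the active indices for which the $w$-average of these traces is nonpositive for all $K'\in\cK$. By (\ref{eq:psi}),
\begin{align}\label{eq:sumF}
\sum_jw_jF_j=\psi-\sum_tc_t\phi_t-(w_1R_1+w_2R_2-w_0R_0).
\end{align}
Hence the matrix $\Lambda=\Pi(G(K),K)+\epsilon K^{-1}-\sum_tc_t\Pi(G_t,K)$ satisfies
\begin{align}\label{eq:normal}
\tr\Lambda(K'-K)\le0\qquad\text{for all }K'\in\cK .
\end{align}
Taking $K'=K-vv^\tp$ for short vectors $v$ shows that $\Lambda\succeq0$.

Next we absorb the term $\epsilon K^{-1}$ into the virtual receiver. The eigenvalues of $K^{-1}E$ lie in $(0,1]$, and by (\ref{eq:touch}) their product is at least $b$. Thus $E\succeq bK$, and
\begin{align*}
\tilde E:=E-\epsilon K\succeq(1-\epsilon/b)E\succ0 .
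\end{align*}
The matrix $\tilde G=\tilde E^{-1}-K^{-1}$ satisfies $\tilde G\succeq G(K)$ and is therefore admissible. By (\ref{eq:Pi}) and (\ref{eq:touch}),
\begin{align*}
\Pi(\tilde G,K)=\Pi(G(K),K)+\epsilon K^{-1},\qquad
\phi(\tilde G,K)\le\psi(K)-\tfrac d2\log(1-\epsilon/b).
\end{align*}
So Lemma~\ref{lem:ext} applies to $\tilde G$ with the matrix $\Lambda$ above. Every code has $\Sigma\in\cK$ by convexity, so the trace term in the lemma is nonpositive by (\ref{eq:normal}). None of $K$, $w$, $\tilde G$ depends on $n$. Using $\tilde G$ in (\ref{eq:weighted}) and letting $n\to\infty$, we get
\begin{align*}
w_1R_1+w_2R_2-w_0R_0\le\psi(K)-\sum_tc_t\phi_t(K)-\tfrac d2\log(1-\epsilon/b).
\end{align*}
Since $w$ is supported on the active indices, (\ref{eq:sumF}) yields
\begin{align*}
\min_jF_j(K)=\sum_jw_jF_j(K)\ge\tfrac d2\log(1-\epsilon/b).
\end{align*}
Let $\epsilon\to0$. The continuous function $\min_jF_j$ then has a nonnegative maximum on the compact set $\cK$, which proves Theorem~\ref{th:gauss}.
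\end{IEEEproof}

\subsection{The Two Ends of the Trade-Off}
Without a positive rate of randomness, no code improves on zero-forcing.

\begin{corollary}\label{cor:zf}
On the Gaussian channel, a nonnegative triple $(0,R_1,R_2)$ is achievable if and only if $R_t\le\phi_t(K_t)$, $t\in\{1,2\}$, for some $K_1,K_2\succeq0$ with $K_1+K_2\in\cK$, $H_2K_1=0$ and $H_1K_2=0$.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:psi} gives $r_0(K)\ge\phi_1(K)+\phi_2(K)-\phi(G_1+G_2,K)$. The right side is $I(Y_1;Y_2)$ for $X\sim\mathcal{N}(0,K)$ and independent noises. So $r_0(K)\le0$ forces $r_0(K)=0$ and $H_1KH_2^\tp=0$. Let $Q$ be the orthogonal projection onto $\ran(K^{1/2}H_1^\tp)$. Then $K_1=K^{1/2}QK^{1/2}$ and $K_2=K-K_1$ satisfy the stated conditions, and $r_t(K)=\phi_t(K)=\phi_t(K_t)$.

Conversely, for $K=K_1+K_2$ we have $(A_1-\id)(A_2-\id)=0$. The matrices $A_1,A_2$ thus have a common eigenbasis, and on each basis vector one of them has eigenvalue one. Hence $r_t(K)=\phi_t(K)=\phi_t(K_t)$ and $r_0(K)=0$.
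\end{IEEEproof}

At the other end is the corner of the rectangle of \cite{LLPS}. Let $\rho(R_1,R_2)$ be the least $R_0$ with $(R_0,R_1,R_2)\in\cC$.

\begin{corollary}\label{cor:corner}
Let $\cK=\{K:0\preceq K\preceq\Gamma\}$ with $\Gamma\succ0$, and let $G_1-G_2$ be nonsingular. Let $V_1,V_2$ be as in Section~\ref{sec:gach} for $X\sim\mathcal{N}(0,\Gamma)$. Then the secrecy capacities $C_t=r_t(\Gamma)$ satisfy
\begin{gather*}
\rho(C_1,0)=I(V_1;Y_2|V_2),\qquad\rho(0,C_2)=I(V_2;Y_1|V_1),\\
\rho(C_1,C_2)=\rho(C_1,0)+\rho(0,C_2)+I(V_1;V_2).
\end{gather*}
\end{corollary}
\begin{IEEEproof}
Compute $T$, $E_t$ and $E$ at $\Gamma$, and put
\begin{align*}
\Lambda_t=\Pi(G(\Gamma),\Gamma)-\Pi(G_{\bar t},\Gamma)=\Gamma^{-1}(E_{\bar t}-E)\Gamma^{-1}\succeq0 .
\end{align*}
No $\lambda_i$ equals one, because $A_1-A_2$ is nonsingular. So (\ref{eq:T}) gives $\ker\Lambda_t=\ran(\Gamma T_{\bar t}^\tp)$. Let $K\in\cK$. Use Lemma~\ref{lem:psi}, and then Lemma~\ref{lem:ext} at $\Gamma$ with $c_t=0$, $c_{\bar t}=1$ and input $\mathcal{N}(0,K)$. This gives
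\begin{align*}
r_t(K)\le\phi(G(\Gamma),K)-\phi_{\bar t}(K)\le C_t-\tfrac12\tr\Lambda_t(\Gamma-K).
\end{align*}
Therefore $r_t(K)\le C_t$, and equality forces
\begin{align}\label{eq:range}
\ran(\Gamma-K)\subseteq\ran(\Gamma T_{\bar t}^\tp).
\end{align}

Suppose $r_1(K)=C_1$. The matrix $\Gamma^{-1/2}(\Gamma-K)\Gamma^{-1/2}$ lies between $0$ and $\id$. By (\ref{eq:range}) it is then at most the orthogonal projection onto $\ran(\Gamma^{1/2}T_2^\tp)$. This says that $K\succeq K^*:=\cov(X|V_2)$, and so $r_0(K)\ge\phi_1(K^*)-C_1$. By (\ref{eq:rt}) and the conditional independence of $V_1$ and $V_2$,
\begin{align*}
C_1=I(V_1;Y_1|V_2)-I(V_1;Y_2|V_2)=\phi_1(K^*)-\phi_2(K^*)\le r_1(K^*).
\end{align*}
Thus $K^*$ itself attains $C_1$, and $\rho(C_1,0)=\phi_2(K^*)=I(V_1;Y_2|V_2)$. The second formula is symmetric.

If both capacities are attained, then (\ref{eq:range}) holds for both $t$. Since $T$ is invertible, $K=\Gamma$. So $\rho(C_1,C_2)=r_0(\Gamma)$, and the last formula follows from (\ref{eq:r0}) and the expansion (\ref{eq:split}).
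\end{IEEEproof}

\begin{remark}
The extra term can be almost the whole cost. Let $d=2$, $\Gamma=P\id$ and $H_{1,2}=(\cos\vartheta,\pm\sin\vartheta)$ with $0<\vartheta<\pi/4$. The matrices $A_{1,2}$ have diagonal entries $\alpha=1+P\cos^2\vartheta$, $\beta=1+P\sin^2\vartheta$ and off-diagonal entries $\pm\omega$, where $\omega=P\sin\vartheta\cos\vartheta$. The rows of $T$ are proportional to $(\sqrt\alpha,\pm\sqrt\beta)$, and
\begin{align*}
I(V_1;V_2)=\log\frac{\alpha+\beta}{2\sqrt{\alpha\beta}},\qquad
\rho(C_1,C_2)=\log\frac{1+P}{\sqrt{\alpha\beta}+\omega}.
\end{align*}
Both tend to $\log(1/\sin2\vartheta)$ as $P\to\infty$. In this limit the randomness rate needed for either message alone tends to zero. The rate needed for both can be made arbitrarily large by taking $\vartheta$ small.
\end{remark}

\section{Finite Broadcast Channels}

\subsection{Semi-Deterministic Channels}
Theorem~\ref{th:inner} is also tight when one output is noiseless.

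\begin{theorem}\label{th:semi}
Let the channel be finite, with $Y_1$ a function of $X$. Then $\cC$ is the set of nonnegative triples such that
\begin{align*}
R_1&\le H(Y_1|V,Y_2,U),\\
R_2&\le I(V;Y_2|U)-I(V;Y_1|U),\\
R_0&\ge I(V;Y_1|U)+I(X;Y_2|V,U)
\end{align*}
for some $(U,V)-X-(Y_1,Y_2)$ with $|\mathcal{U}|\le4$ and $|\mathcal{V}|\le|\mathcal{X}|+2$. If $Y_2$ is also a function of $X$, the conditions reduce to
\begin{align}\label{eq:det}
R_1\le H(Y_1|Y_2,U),\qquad R_2\le H(Y_2|Y_1,U),\qquad R_0\ge I(Y_1;Y_2|U).
\end{align}
\end{theorem}
\begin{IEEEproof}
For achievability take $V_1=Y_1$ and $V_2=V$ in Theorem~\ref{th:inner}. Since $I(X;Y_1|V_1,V_2,U)=0$, the maximum in (\ref{eq:split}) is attained at $t=2$.

For the converse let $U_i=(Y_1^{i-1},Y_{2,i+1}^n)$. Let $i$ be a uniform time index, independent of everything else, and put $U=(i,U_i)$, $V=W_2$, $X=X_i$ and $Y_t=Y_{ti}$. The Markov condition holds because the channel is memoryless. The conditional form of (\ref{eq:fano}) gives
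\begin{align*}
\log M_1-o(n)\le I(W_1;Y_1^n|W_2,Y_2^n)\le H(Y_1^n|W_2,Y_2^n)\le nH(Y_1|V,Y_2,U).
\end{align*}
Telescoping $I(W_2;Y_1^{i},Y_{2,i+1}^n)$ over $i$ in (\ref{eq:fano}) gives
\begin{align}\label{eq:M2}
\log M_2-o(n)\le I(W_2;Y_2^n)-I(W_2;Y_1^n)=n[I(V;Y_2|U)-I(V;Y_1|U)].
\end{align}
Furthermore,
\begin{align*}
I(X^n;Y_2^n)=\sum_i\big[H(Y_{2i}|Y_{2,i+1}^n)-H(Y_{2i}|X_i)\big]\ge nI(X;Y_2|U).
\end{align*}
Together with (\ref{eq:rand}) and (\ref{eq:M2}), this yields
\begin{align*}
\log J+o(n)\ge n[I(X;Y_2|U)-I(V;Y_2|U)+I(V;Y_1|U)],
\end{align*}
which is the bound on $R_0$.

For each value of $U$, the support lemma reduces $\mathcal{V}$ to $|\mathcal{X}|+2$ letters while preserving $P_X$, $H(Y_1|V)$, $H(Y_2|V)$ and $H(Y_1|V,Y_2)$. Carath\'eodory's theorem then gives $|\mathcal{U}|\le4$. The resulting set of laws is compact, so we may let $n\to\infty$.

If both outputs are functions of $X$, the choice $V=Y_2$ gives (\ref{eq:det}). It is optimal for all three bounds. This is clear for $R_1$. The bound on $R_2$ is at most $I(V;Y_2|Y_1,U)\le H(Y_2|Y_1,U)$, and the bounds on $R_0$ and $R_2$ always add up to $H(Y_2|U)$.
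\end{IEEEproof}

On a deterministic channel each message alone can reach its secrecy capacity at $R_0=0$, by taking $U=Y_{\bar t}$ in (\ref{eq:det}). The need for randomness comes entirely from sending the two together.

\begin{remark}\label{rem:blackwell}
Consider the Blackwell channel, whose three inputs produce $(Y_1,Y_2)=(0,0),(1,0),(0,1)$. For uniform $X$ and $V_t=Y_t$, the bounds of \cite{LMSY,BMS} approach $R_1=R_2=2/3$ bit. The encoder in \cite{BMS} is a deterministic function of the messages and of two random indices, whose rates satisfy $R_t+R_t'<H(Y_t|Y_{\bar t})=2/3$ bit. Its randomness rate therefore tends to zero as this point is approached.

However, at $R_0=0$ condition (\ref{eq:det}) makes $Y_1$ and $Y_2$ independent given $U$. One of them is then constant for each value of $U$, so $R_1+R_2\le1$ bit. As $\cC$ is closed, no deterministic selection rule makes that code reliable and even weakly secret near this point. The point is nevertheless achievable, with $I(Y_1;Y_2)=\log_23-4/3$ random bits per symbol. The obstruction does not affect codes that select the pair at random, such as those of \cite{GKP,BGSS}.
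\end{remark}

\subsection{Arbitrary Channels at Randomness Rate Zero}
We finish with the analogue of Corollary~\ref{cor:zf} for every finite channel. Let $\Theta_t=P_{Y_t|X}(\cdot|X)$ be the row of the $t$th channel matrix selected by $X$. We regard it as an RV with values in the finite set of distinct rows. Note that $I(X;Y_t)=I(\Theta_t;Y_t)$ for every input law.

\begin{theorem}\label{th:zero}
On a finite channel, a nonnegative triple $(0,R_1,R_2)$ is achievable if and only if
\begin{align*}
R_1\le I(X;Y_1|U),\qquad R_2\le I(X;Y_2|U),\qquad I(\Theta_1;\Theta_2|U)=0
\end{align*}
for some finite $U$ with $U-X-(Y_1,Y_2)$. These rates are achieved with $J=1$ and with zero leakage.
\end{theorem}
\begin{IEEEproof}
Given $U=u$, the support of $(\Theta_1,\Theta_2)$ is a product set $\mathcal{A}_1(u)\times\mathcal{A}_2(u)$. During a fraction $P_U(u)$ of the time, encode a part of $W_t$ by a point-to-point code over $\mathcal{A}_t(u)$, of rate approaching $I(\Theta_t;Y_t|U=u)$. At each time, send an input whose two rows are the two code letters. Such an input exists because the support is a product. The law of $Y_t^n$ given both messages depends only on $W_t$, so nothing leaks.

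For the converse, (\ref{eq:rand}) gives $I(X^n;Y_t^n|W_t)=o(n)$. Let $\tilde Y$ consist of $l$ conditionally independent outputs of channel $t$ for the same input $X^n$. Distinct rows can be told apart from $l$ samples with maximal error tending to zero as $l\to\infty$. By Fano's inequality in each coordinate, $H(\Theta_t^n|\tilde Y)\le n\delta_l$, where $\delta_l\to0$ does not depend on the code. Hence
\begin{align*}
H(\Theta_t^n|W_t)\le I(X^n;\tilde Y|W_t)+n\delta_l\le l\,I(X^n;Y_t^n|W_t)+n\delta_l .
\end{align*}
As $l$ is arbitrary, $H(\Theta_t^n|W_t)=o(n)$. Since the messages are independent,
\begin{align*}
I(\Theta_1^n;\Theta_2^n)\le H(\Theta_1^n|W_1)+H(\Theta_2^n|W_2)=o(n).
\end{align*}

We now use Dueck's wringing argument \cite{Dueck}. For a set $\mathcal{T}$ of time indices put $U_{\mathcal{T}}=(\Theta_{1i},\Theta_{2i})_{i\in\mathcal{T}}$. The chain rule gives
\begin{align*}
I(\Theta_1^n;\Theta_2^n|U_{\mathcal{T}})\ge I(\Theta_{1i};\Theta_{2i}|U_{\mathcal{T}})+I(\Theta_1^n;\Theta_2^n|U_{\mathcal{T}\cup\{i\}}).
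\end{align*}
Fix $\epsilon>0$. Starting from the empty set, add an index $i$ to $\mathcal{T}$ whenever the first term on the right exceeds $\epsilon$. The process stops after $o(n)$ steps. Then $H(U_{\mathcal{T}})=o(n)$, and $I(\Theta_{1i};\Theta_{2i}|U_{\mathcal{T}})\le\epsilon$ for all $i$. Moreover,
\begin{align*}
\log M_t-o(n)\le I(X^n;Y_t^n)\le H(U_{\mathcal{T}})+\sum_iI(X_i;Y_{ti}|U_{\mathcal{T}}).
\end{align*}
Consider the convex hull of the points $\big(I(\Theta_1;\Theta_2),I(X;Y_1),I(X;Y_2)\big)$ over all input laws. Averaging over $i$ and $U_{\mathcal{T}}$ shows that it contains a point whose first coordinate is at most $\epsilon$ and whose other coordinates are at least $R_1-\epsilon$ and $R_2-\epsilon$. The hull is compact, so letting $\epsilon\to0$ proves the theorem.
\end{IEEEproof}

\end{document}
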